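# Direct Proof of Lossless Convexification for Powered Descent with Ground, Glide Slope, or Inactive State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of the lossless convexification lemma of Açıkmeşe and Ploen for minimum fuel powered descent with free final time. The lemma says that a solution of the relaxed problem solves the original nonconvex problem, with thrust magnitude at one of its two bounds almost everywhere. Our proof replaces the maximum principle by a change of clock and the inverse function theorem in six variables. It applies when the convex state constraints are inactive strictly between ignition and touchdown. A further argument allows arbitrary contact with the ground or with a glide slope cone, provided that all other state constraints are inactive on the whole trajectory. Some restriction is necessary: the lemma as originally worded, with arbitrary second-order cone state constraints, is false.

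## Nomenclature

| Symbol | Meaning |
|---|---|
| $C$ | cone of permitted positions |
| $g$ | gravitational acceleration, $(-\Vert g\Vert,0,0)$ |
| $m,\ m_{\rm wet},\ m_f$ | mass, initial mass, and optimal final mass |
| $r,\ v,\ x$ | position, velocity, and state $(r,v)$ |
| $r_1$ | altitude |
| $T_c,\ u$ | thrust and thrust acceleration $T_c/m$ |
| $t_f$ | time of flight |
| $X$ | convex set of permitted states |
| $\alpha$ | fuel consumed per unit impulse |
| $\Gamma,\ \sigma$ | throttle (relaxed thrust magnitude) and $\Gamma/m$ |
| $\rho_1,\ \rho_2$ | lower and upper thrust bounds |

## I. Introduction

This paper gives an elementary proof of the result on which convex powered descent guidance rests. A descent engine cannot be throttled below a positive level, so its permitted thrust vectors form a nonconvex set. Açıkmeşe and Ploen [1] relaxed this set with one additional scalar variable. Their Lemma 1 asserts that every solution of the relaxed problem solves the original one and uses only minimum or maximum thrust.

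The statement in [1] allows arbitrary second-order cone state constraints. Its proof applies the maximum principle with no multipliers for these constraints, and so treats them as absent. Later work extends the relaxation to minimum landing error [2] and to classes of linear systems [3,4], again through the maximum principle and with additional hypotheses on the state constraints; see the survey [5]. In discrete time, finite-dimensional duality gives a weaker conclusion [6].

The closest work on an active glide slope constraint is that of Leparoux, Hérissé, and Jean [7]. Using a maximum principle with measure multipliers, they show that optimal thrust for the unrelaxed problem is max-min-max or max-singular-max. Their model has a pointing constraint that forbids horizontal thrust, and they use it to exclude singular arcs on which that constraint is inactive. There is no pointing constraint here.

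Our argument has two steps. First, unused or intermediate thrust on an unconstrained arc allows the vehicle to reach every nearby state with the same mass, unless the thrust stays on one horizontal line. Second, shortly before touchdown, some nearby state permits a cheaper landing. The key simplification is to vary the throttle by changing the clock, which leaves the mass at corresponding points unchanged. The proof then needs no mass costate, transversality condition, or cost multiplier, and no theorem of optimal control.

Several ingredients are borrowed. Deducing a bang-bang property from controllability on a measurable set goes back to Fattorini [8] and to Mizel and Seidman [9]. Treating the clock as a control is a device of Dubovitskii and Milyutin [10], and the rank test for an endpoint map is standard [11]. The affine function $p$ in Lemma 1 is Lawden's primer vector [12], and the short computation with $S$ corresponds to the switching function computation in [1]. Equation (12) is a resolvent equation of the kind used in [13] to construct a martingale with a given law. No result from these works is assumed.

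Section II formulates the problem. Section III states the theorem and proves it for inactive state constraints, and also for the unconstrained problem that the proof in [1] addresses. Section IV treats active ground and glide slope constraints. Section V disproves the unrestricted statement, and Sec. VI concludes.

## II. Problem Formulation

The vehicle is a point mass in uniform gravity, with $\alpha>0$ and $0<\rho_1<\rho_2$. Controls are measurable, and the mass is required to stay positive. The boundary conditions are

$$x(0)=x_0,\qquad m(0)=m_{\rm wet},\qquad x(t_f)=0 \tag{1}$$

with $r_1(0)>0$. The state must remain in a convex set

$$X\subset\{x:\ r_1\ge 0\} \tag{2}$$

In [1], $X$ is defined by the ground constraint $r_1\ge0$ and finitely many second-order cone constraints. The examples named there are a speed bound $\|v\|\le V$ and the glide slope constraint

$$\|(r_2,r_3)\|\le r_1\tan\theta,\qquad 0<\theta<\pi/2 \tag{3}$$

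*Problem 1:* Maximize $m(t_f)$ over $t_f$ and $T_c(\cdot)$, subject to (1), $x(t)\in X$, and

$$\ddot r=g+T_c/m,\qquad \dot m=-\alpha\|T_c\|,\qquad \rho_1\le\|T_c\|\le\rho_2$$

□

## III. Convexification of the Thrust Bounds

The relaxation of [1], written in terms of $u=T_c/m$, is the following.

*Problem 2:* Maximize $m(t_f)$ over $t_f$, $u(\cdot)$, and $\Gamma(\cdot)$, subject to (1) and

$$\ddot r=g+u,\quad \dot m=-\alpha\Gamma,\quad \|u\|\le\sigma\triangleq\Gamma/m,\quad \rho_1\le\Gamma\le\rho_2,\quad x\in X \tag{4}$$

□

We consider solutions that satisfy one of two conditions.

*Condition 1:* $x(t)\in\operatorname{int}X$ for $0<t<t_f$. □

*Condition 2:* $X=(C\times\mathbb R^3)\cap Y$, where $C\subset\{r_1\ge0\}$ is a closed convex cone with $-g\in\operatorname{int}C$, the set $Y$ is convex, and $x(t)\in\operatorname{int}Y$ for $0\le t\le t_f$. □

Both the half-space $r_1\ge0$ and the cone (3) qualify as $C$. If there are no other constraints, then $Y=\mathbb R^6$, and Condition 2 holds for every solution.

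**Theorem 1:** *Suppose that a solution of Problem 2 satisfies Condition 1 or Condition 2. Then*

$$\|T_c(t)\|=\Gamma(t)\in\{\rho_1,\rho_2\}\quad\text{a.e. on }[0,t_f] \tag{5}$$

*and $(t_f,T_c)$ solves Problem 1.*

Only (5) needs proof. It makes the solution feasible for Problem 1, and any competitor in Problem 1 is a competitor in Problem 2 with $\Gamma=\|T_c\|$.

A *flight* is a solution of (4) on a compact time interval. It is *optimal* if it solves Problem 2, and it has *slack* at times when $\|u\|<\sigma$. The system is autonomous, so two flights can be joined wherever their states and masses agree.

A time $b\in(0,t_f)$ of an optimal flight is *steerable* if every state near $x(b)$ can be reached from $(x_0,m_{\rm wet})$ by a flight, of any duration, that ends with mass $m(b)$.

### A. Steering by a Change of Clock

**Lemma 1:** *Consider an optimal flight with $x(t)\in\operatorname{int}X$ on $[a,b]$, where $0\le a<b<t_f$. Then $b$ is steerable in each of the following cases:*

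1. *There is slack on a subset of $[a,b]$ of positive measure.*
2. *On $[a,b]$, we have $\|u\|=\sigma$ a.e., we have $\rho_1<\Gamma<\rho_2$ on a set of positive measure, and $u$ is not a.e. parallel to one fixed horizontal vector.*

*Proof:* Keep the flight on $[0,a]$. For a small bounded function $k$ on $[a,b]$, solve

$$\dot{\tilde r}=(1+k)\tilde v,\qquad \dot{\tilde v}=(1+k)g+\tilde u,\qquad \tilde x(a)=x(a) \tag{6}$$

Regard $a+\int_a^t(1+k)$ as the physical time, and let the mass at that time be $m(t)$. Then (6) is a motion with thrust acceleration $\tilde u/(1+k)$ and throttle $\Gamma/(1+k)$. It ends with mass $m(b)$. It is a flight if $\|\tilde u\|\le\sigma$, the new throttle lies in $[\rho_1,\rho_2]$, and $\tilde x$ stays close to $x$.

Choose $\eta>0$ and a set $E\subset[a,b]$ of positive measure on which $\|u\|\le\sigma-\eta$ in case 1, or $\rho_1+\eta\le\Gamma\le\rho_2-\eta$ in case 2. We use the following vector space of bounded measurable pairs $(w,k)$:

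- In case 1, $k=0$, $w$ vanishes off $E$, and $\tilde u=u+\sigma w$.
- In case 2, $k$ vanishes off $E$, $w$ is orthogonal to $e=u/\sigma$, and $\tilde u=\sigma(e+w)/\|e+w\|$.

Every uniformly small pair gives a flight. The first-order changes satisfy $\delta u=\sigma w$, $\delta\dot r=\delta v+kv$, and $\delta\dot v=kg+\delta u$. For an affine function $p:\mathbb R\to\mathbb R^3$, differentiating $p\cdot\delta v-\dot p\cdot\delta r$ gives

$$p(b)\cdot\delta v(b)-\dot p\cdot\delta r(b)=\int_a^b(p\cdot\delta u+kS)\,dt,\qquad S\triangleq p\cdot g-\dot p\cdot v \tag{7}$$

Every linear functional of $\delta x(b)$ has the form on the left. Thus, if the vectors $\delta x(b)$ do not fill $\mathbb R^6$, some $p\not\equiv0$ makes the integral vanish for all pairs.

In case 1, the choice $w=p\mathbf 1_E$ gives $p=0$ a.e. on $E$, which is impossible for a nonzero affine function.

In case 2, choose $w=p-(p\cdot e)e$ and $k=S\mathbf 1_E$. The integrand becomes $\sigma\|w\|^2+k^2$. Hence $p$ is parallel to $u$ a.e. on $[a,b]$, and $S=0$ a.e. on $E$. A Lipschitz function has zero derivative a.e. on its zero set, so $\dot S=-\dot p\cdot u=0$ a.e. on $E$. It follows that $\dot p\cdot p=0$ a.e. on $E$. This function is affine with slope $\|\dot p\|^2$, so $p$ is constant. Now $S=0$ reads $p\cdot g=0$. Therefore $u$ is parallel to the fixed horizontal vector $p$, which was excluded.

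Consequently, there are six pairs whose vectors $\delta x(b)$ are independent. On their span, $\tilde x(b)$ is a smooth function of six coefficients with invertible derivative at zero. By the inverse function theorem, small coefficients reach every state near $x(b)$. □

### B. Saving Fuel near Touchdown

The ground constraint and the final conditions give

$$0\le r_1(t)=\int_t^{t_f}(s-t)\big(u_1(s)-\|g\|\big)\,ds \tag{8}$$

Hence the thrust cannot be horizontal throughout a final interval. Also $\gamma\triangleq\rho_2-m_f\|g\|>0$, because $u_1<\rho_2/m_f$ before touchdown. In other words, the vehicle can hover at the target with thrust to spare.

**Lemma 2:** *There is $\Delta>0$ such that no optimal flight has a steerable time in $(t_f-\Delta,t_f)$.*

*Proof:* For small $\varepsilon>0$, blend the flight with hovering:

$$\hat r=(1-\varepsilon)r,\qquad \hat\Gamma=(1-\varepsilon)\Gamma+\varepsilon\rho_2,\qquad \hat m(t)=m_f+\varepsilon^2+\alpha\int_t^{t_f}\hat\Gamma$$

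The state $(1-\varepsilon)x$ lies in $X$ by convexity, and the throttle bounds hold. We have $\hat u=(1-\varepsilon)u-\varepsilon g$ and $0\le\hat m-m\le\varepsilon^2+\varepsilon\alpha\rho_2(t_f-t)$. Therefore

$$\hat\Gamma-\hat m\|\hat u\|\ \ge\ \varepsilon(\rho_2-\hat m\|g\|)-\sigma(\hat m-m)\ \ge\ \varepsilon\big[\gamma-K(\varepsilon+t_f-t)\big]$$

where $K>0$ depends only on $\alpha,\rho_2,g,m_f$. Put $\Delta=\gamma/(2K)$. For $\varepsilon\le\Delta$, the blend is a flight when $t\ge t_f-\Delta$.

Suppose that $b>t_f-\Delta$ is steerable. Since $m$ is strictly decreasing, $\hat m(b_\varepsilon)=m(b)$ at a time $b_\varepsilon$ that tends to $b$ as $\varepsilon\to0$. Moreover $\hat x(b_\varepsilon)\to x(b)$. For small $\varepsilon$ we can therefore steer to $\hat x(b_\varepsilon)$ and then follow the blend. This lands with mass $m_f+\varepsilon^2$, contradicting optimality. □

*Proof of Theorem 1 under Condition 1:* Suppose that (5) fails. Choose $[a,b]\subset(0,t_f)$ so large that (5) fails on a subset of positive measure, the thrust is not a.e. horizontal on $[a,b]$, and $b>t_f-\Delta$. Lemma 1 makes $b$ steerable, contradicting Lemma 2. □

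*Remark 1:* The theorem also holds with no state constraints at all, that is, with (2) replaced by $X=\mathbb R^6$. This is the problem addressed by the proof in [1], and here Lemma 1 alone suffices. The equality in (8) and $r_1(0)>0$ show that the thrust is not horizontal throughout. If (5) fails, Lemma 1 therefore gives a steerable time $b$. For $\tau<t_f$ near $t_f$, the path $r(t)-r(\tau)-(t-\tau)v(\tau)$ on $[b,\tau]$ uses the original thrust and starts near $x(b)$. It lands with mass $m(\tau)>m_f$, a contradiction. □

## IV. Active Ground and Glide Slope Constraints

We now assume Condition 2. Replacing $Y$ by its interior keeps $X$ convex and the given flight optimal, so we take $Y$ to be open. A change of a flight that is uniformly small in $x$ then stays in $Y$.

### A. Scaled Flights and Exactness of the Relaxation

Let $\lambda<1$ be close to 1. The *scaled copy* of an optimal flight has, at time $\lambda t$, position $\lambda^2r(t)$, velocity $\lambda v(t)$, and thrust acceleration $u(t)$. It obeys the equation of motion and stays in $X$, because $C$ is a cone. We assign it one of two masses at time $\lambda t$:

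$$\hat m=m_f+\lambda\,(m(t)-m_f) \tag{9}$$

$$\hat m=m_f\,(m(t)/m_f)^\lambda \tag{10}$$

In both cases the final mass is $m_f$, and $\hat m<m(t)$ for $t<t_f$. With (9), the throttle is $\Gamma(t)$, so the copy is a flight with slack at every time before touchdown. With (10), the throttle is $\Gamma\hat m/m$ and the acceleration bound is still $\sigma(t)$. This copy is a flight wherever its throttle is at least $\rho_1$.

Fix $b\in(0,t_f)$. Since $\dot m\le-\alpha\rho_1$, either copy has mass $m(b)$ at a parameter value $b_\lambda<b$ with $b-b_\lambda=O(1-\lambda)$. Its state there is

$$x_\lambda=x(b)+O(1-\lambda) \tag{11}$$

**Lemma 3:** *Every optimal flight has $\|u\|=\sigma$ a.e. and has no steerable time.*

*Proof:* We use two constructions.

1) *Slack on a positive measure subset of an open interval $J\subset(0,t_f)$ yields an optimal flight of the same duration with a steerable time in $J$.*

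Choose $\eta>0$ and disjoint compact intervals $J_1<J_2<J_3$ in $J$ that meet $\{\|u\|\le\sigma-\eta\}$ in sets $E_1,E_2,E_3$ of positive measure. Let $\phi$ be the $C^1$ function that vanishes before $J_1$ and satisfies

$$\ddot\phi=c_1\mathbf 1_{E_1}-\mathbf 1_{E_2}+c_3\mathbf 1_{E_3}$$

The centroid of $E_2$ lies between those of $E_1$ and $E_3$. We can thus choose $c_1,c_3>0$ with $\int\ddot\phi=\int t\ddot\phi=0$, so that $\phi$ vanishes after $J_3$. The function $\phi$ is convex on $J_1$ and $J_3$, positive at their inner endpoints, and concave between them. Hence $\phi\ge0$ everywhere and $\phi>0$ on $J_2$.

For small $\varepsilon>0$, the path $r-\varepsilon\phi g$ with the original throttle is an optimal flight. It lies in $\operatorname{int}C$ on $J_2$ and retains slack on $E_2$. Lemma 1 applies on $J_2$.

2) *A steerable time $b$ yields an optimal flight with slack throughout a final interval.*

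Steer to $x_\lambda$ and follow the scaled copy with mass (9).

Now a steerable time leads, by construction 2 and then construction 1, to an optimal flight with a steerable time within $\Delta$ of touchdown. Lemma 2 forbids this. Slack on a set of positive measure is then excluded by construction 1. □

### B. Lifting a Flight off the Constraint

Intermediate throttle might occur while the vehicle slides along $\partial C$, where Lemma 1 does not apply. The next lemma moves it into the interior.

**Lemma 4:** *If some optimal flight has $\rho_1<\Gamma<\rho_2$ on a set of positive measure, then there are an optimal flight and an interval $[a,b]\subset(0,t_f)$ such that:*

1. *on $[a,b]$, the state lies in $\operatorname{int}X$ and $u/\sigma$ is continuous;*
2. *$\rho_1<\Gamma<\rho_2$ on a subset of $[a,b]$ of positive measure;*
3. *$\Gamma$ is bounded away from $\rho_1$ on $[t_1,t_f]$ for some $t_1<b$.*

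*Proof:* We first change the throttle. Let $\Gamma_c$ equal $\rho_1$ on $[c,c+\ell]$ and $\rho_2$ elsewhere, where $\ell\in(0,t_f)$ is fixed by $\int\Gamma_c=\int\Gamma$. Let $m_c$ be the corresponding mass. The difference $m_c-m$ vanishes at $0$ and $t_f$. It is nonpositive on $[0,c]$, nondecreasing on $[c,c+\ell]$, and nonnegative afterward. For small $\beta>0$, put

$$\tilde\Gamma=(1-\beta)\Gamma+\beta\Gamma_c,\qquad \tilde m=(1-\beta)m+\beta m_c,\qquad \Phi(t)=\frac1\alpha\int_0^t\ln\frac m{\tilde m}$$

Then $\ddot\Phi=\tilde\sigma-\sigma$, where $\tilde\sigma=\tilde\Gamma/\tilde m$. We have $\Phi(t_f)\le0$ for $c=0$ and $\Phi(t_f)\ge0$ for $c=t_f-\ell$. Choose $c$ so that $\Phi(t_f)=0$.

Since $\dot\Phi$ is first nonnegative and then nonpositive, $\Phi$ is positive on an interval $(a_0,b_0)$ and zero elsewhere. Outside this interval $\dot\Phi=0$, so $m=m_c$ and $\Gamma=\Gamma_c=\tilde\Gamma$ a.e. The interval therefore contains almost all times of intermediate throttle, and $\tilde\Gamma$ is intermediate at those times too. Furthermore, $m_c-m$ is positive somewhere before $b_0$ and zero at $b_0$. This forces $b_0>c+\ell$.

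Next we construct the path. For $\eta>0$, solve

$$\ddot y=\frac{\tilde\sigma}{\Phi+\eta}\,y-u,\qquad y(a_0)=y(b_0)=0 \tag{12}$$

This linear problem is uniquely solvable because the coefficient of $y$ is bounded and positive. For a unit vector $d$, the function $f=\Phi+\eta-d\cdot y$ satisfies

$$\ddot f=\frac{\tilde\sigma f}{\Phi+\eta}-(\sigma-d\cdot u)$$

It is positive at both endpoints and strictly concave wherever it is negative, so $f\ge0$. Thus $\|y\|\le\Phi+\eta$ and $\|\ddot y\|\le\tilde\sigma+\sigma$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ as $\eta\to0$ to a function $y$ with

$$\|y\|\le\Phi,\qquad u+\ddot y=\tilde\sigma y/\Phi\quad\text{a.e. on }(a_0,b_0)$$

The bound $\|y\|\le\Phi$ makes $y$ and $\dot y$ vanish at both endpoints, and we extend $y$ by zero. The path $\tilde r=r+y$ satisfies the boundary conditions. On $(a_0,b_0)$ its thrust acceleration is $\tilde u=\tilde\sigma y/\Phi$, so $\|\tilde u\|\le\tilde\sigma$ and $\tilde u/\tilde\sigma$ is continuous. As $\beta\to0$, we have $y\to0$ uniformly with $\ddot y$ bounded. Hence $\dot y\to0$ uniformly, and the state stays in $Y$.

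It remains to check the cone. Let $n\ne0$ satisfy $n\cdot z\ge0$ for all $z\in C$, so that $n\cdot g<0$. The function $\psi=n\cdot\tilde r$ is nonnegative at $a_0$ and $b_0$. If it were nonpositive somewhere between them, it would have an interior minimum at which $\psi\le0$, and hence $n\cdot y\le0$. Almost everywhere near that point,

$$\ddot\psi=n\cdot g+\tilde\sigma\,n\cdot y/\Phi<0$$

which is impossible at a minimum. So $n\cdot\tilde r>0$ for every such $n$, and $\tilde r\in\operatorname{int}C$ on $(a_0,b_0)$.

The new flight has final mass $m_f$ and is therefore optimal. After $t_1=c+\ell$, its throttle is at least $\rho_1+\beta(\rho_2-\rho_1)$. Any sufficiently large $[a,b]\subset(a_0,b_0)$ has the required properties. □

*Proof of Theorem 1 under Condition 2:* Lemma 3 gives $\|T_c\|=\Gamma$ a.e. Suppose that the throttle is intermediate on a set of positive measure, and pass to the flight of Lemma 4. By Lemma 3, this flight has $\|u\|=\sigma$ a.e., and $b$ is not steerable. Lemma 1 and the continuity of $u/\sigma$ then give $u=\sigma d$ on $[a,b]$, for a fixed horizontal unit vector $d$.

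Consider

$$I=d\cdot v+\frac1\alpha\ln\frac m{m_f},\qquad \dot I=d\cdot u-\sigma\le0,\qquad I(t_f)=0$$

On $[a,b]$, $I$ equals a constant $D$. We have $D>0$, because the thrust is not horizontal throughout $[b,t_f]$.

Take the scaled copy with mass (10). For $\lambda$ near 1, we have $b_\lambda>\max(a,t_1)$, so the copy is a flight from $b_\lambda$ onward. Scaling multiplies $I$ by $\lambda$. The velocity $v_\lambda$ of the state (11) therefore satisfies

$$d\cdot\big(v_\lambda-v(b)\big)=-(1-\lambda)D \tag{13}$$

Return to case 2 in the proof of Lemma 1. That argument shows that any $p$ annihilating all the variations is a constant multiple of $d$. By (7), the variations thus span exactly the hyperplane $d\cdot\delta v(b)=0$. Choose five pairs that span it, and introduce a sixth parameter $\kappa$ by multiplying $\tilde u$ by $1-\kappa$. Equation (7) with $p=d$ now gives

$$d\cdot\delta v(b)=-\kappa\int_a^b\sigma\,dt$$

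The six-parameter endpoint map has invertible derivative, so it reaches $x_\lambda$ with parameters of size $O(1-\lambda)$. By (13),

$$\kappa\int_a^b\sigma\,dt=(1-\lambda)D+o(1-\lambda)$$

Hence $\kappa>0$ for $\lambda$ near 1, and the modified arc is a flight with slack. Following it by the scaled copy gives an optimal flight with slack on an interval. This contradicts Lemma 3. □

## V. Counterexamples for General State Constraints

Both examples use vertical motion and a constraint of the form allowed in [1]. They show that Lemma 1 of [1] cannot hold as worded.

*Example 1 (the relaxation is not exact):* Choose $A,\tau>0$ and vehicle parameters with

$$m_{\rm wet}(A+\|g\|)<\rho_1,\qquad \alpha\rho_1\tau<m_{\rm wet}$$

Impose $\|v\|^2\le2Ar_1$. In fixed units, this is the second-order cone constraint $\|(2v,\,2Ar_1-1)\|\le2Ar_1+1$. Start from $r=(A\tau^2/2,0,0)$ and $v=(-A\tau,0,0)$.

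While $r_1>0$, the constraint lets $\sqrt{r_1}$ decrease at rate at most $\sqrt{A/2}$. Every landing therefore takes time at least $\tau$ and uses fuel at least $\alpha\rho_1\tau$. The vertical path $r_1=A(\tau-t)^2/2$ with $\Gamma=\rho_1$ attains this bound, so it solves Problem 2. Its thrust magnitude is $m(A+\|g\|)<\rho_1$ at all times, so it is infeasible for Problem 1. □

*Example 2 (a speed bound permits intermediate thrust):* Choose $m_f$ with $\rho_1<m_f\|g\|<\rho_2$. Under full upward thrust, the descent rate at time $s$ before a landing with mass $m_f$ is

$$W(s)=\frac1\alpha\ln\Big(1+\frac{\alpha\rho_2s}{m_f}\Big)-\|g\|s$$

Fix $s_1>0$ with $(m_f+\alpha\rho_2s_1)\|g\|<\rho_2$. Then $W$ increases on $[0,s_1]$. Impose $\|v\|\le V\triangleq W(s_1)$.

Precede this braking arc by a descent at constant speed $V$ with $\Gamma=m\|g\|$, short enough that $\rho_1<\Gamma<\rho_2$. Take the start of that descent as the initial condition, and let $\tau$ be the total duration.

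Suppose that a competitor lands at time $\tau'$ with mass $m_f'>m_f$. Integrating its vertical acceleration gives

$$V+\|g\|\tau'\le\frac1\alpha\ln\frac{m_{\rm wet}}{m_f'}<\frac1\alpha\ln\frac{m_{\rm wet}}{m_f}=V+\|g\|\tau$$

so $\tau'<\tau$. At time $s$ before touchdown, its descent rate is at most $\min(V,W(s))$, and thus at most that of our flight. It cannot lose the same altitude in less time. Our flight is therefore optimal, although its thrust is intermediate on an interval. □

## VI. Conclusions

When the state constraints are inactive between ignition and touchdown, lossless convexification and the bang-bang property follow from one rank computation and one comparison flight. Scaling and a lifting argument extend both conclusions to arbitrary contact with the ground or a glide slope cone, as long as the remaining constraints are inactive on the whole trajectory. Neither conclusion holds for all second-order cone state constraints.

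Two questions are not addressed here:

1) Which other active constraints preserve exactness of the relaxation?

2) Does the direct argument extend to thrust pointing constraints, under which the direction variations of Lemma 1 become one-sided?
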